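# DEMAND THRESHOLDS IN A MULTI-LEADER MULTI-FOLLOWER PEAK-LOAD-PRICING MODEL: A SHORT CORRECTNESS PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** When firms choose capacities before they compete à la Cournot under fluctuating linear demand, their profits are in general neither smooth nor concave. Grimm, Nowak, Schewe, Schmidt, Schwartz, and Zöttl gave an algorithm for such a game with asymmetric firms. They showed that it returns only pure Nash equilibria if market prices always exceed all production costs. If, in addition, the marginal capacity costs form a monotone map, then there are finitely many such equilibria and the algorithm returns all of them. We give a short, self-contained proof of these results under the same assumptions. It rests on a closed formula for the demand level at which a firm reaches its capacity. This formula is continuous and nondecreasing in all capacities, and these two properties replace the case-by-case sensitivity analysis of the original proof.

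## 1. Introduction

This paper concerns the two-level multi-leader multi-follower game of Grimm et al. [4], in which $N$ firms first choose capacities and then play capacity-constrained Cournot games in $T$ scenarios with linear demand. The main result of [4], Theorem 5.1, assumes that prices always exceed all production costs. It states that a certain enumeration algorithm returns only Nash equilibria, and that it returns all of them if the map of marginal capacity costs is monotone. We give a simpler proof of this theorem. Along the way we reprove the optimality conditions and, under the monotonicity assumption, the bound $(N+1)(T+1)^N$ on the number of equilibria [4, Theorems 4.2 and 4.3].

Two strands of literature are relevant. The first studies strategic capacity choice ahead of Cournot competition. Symmetric firms are treated in [3, 5, 12], an asymmetric duopoly in [7], and varying degrees of competition in [11]. Describing the lower level by the demand levels at which firms become constrained is an idea from this literature; see in particular [5]. The second strand reduces a Cournot game to one equation in an aggregate variable. This technique goes back to Selten [9] and to Szidarovszky and Yakowitz [10]; see also [1].

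Combining the two ideas gives the explicit threshold (4) below. The only earlier proof of the theorem known to us, the one in [4], instead tracks several sets of firms in each scenario. It needs a continuation argument to show that these sets are nested (Lemma 3.1), a table of eight cases to see how they respond to a change of capacity (Lemma B.1), and explicit bounds to describe the concave pieces of a payoff function (Lemma D.4). In our proof, nestedness is automatic. The one-sided derivatives and the concave pieces are read off from the continuity and monotonicity of the thresholds. We also do without the two external results used in [4], on capacity-constrained Cournot games [6] and on complementarity problems [2].

The model, the algorithm, and the theorems are due to [4]. So are three short steps that we retain in Section 4: comparing two one-sided derivatives, solving a triangular system, and a monotonicity estimate in the manner of Rosen [8]. All of them are proved here.

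Section 2 states the model. Section 3 introduces the thresholds, Section 4 applies them to the capacity game, and Section 5 proves the main theorem. An example follows in Section 6, and Section 7 concludes. Appendix A checks that our statement of the algorithm agrees with the pseudocode in [4].

## 2. Model Description and Main Proof Idea

There are firms $n=1,\dots,N$ with production costs $c_n>0$, and scenarios $t=1,\dots,T$ with weights $w_t>0$. Inverse demand has slope $-b<0$ and intercepts $0<\theta_1<\dots<\theta_T$. Given capacities $x\in[0,\infty)^N$, firm $n$ solves

$$
\max_{0\le q_n\le x_n}\ \Big(\theta_t-b\sum_{m=1}^N q_m-c_n\Big)q_n \tag{1}
$$

in the lower-level game $G_t(x)$. Lemma 3.1 shows that this game has a unique equilibrium. We denote its quantities by $\hat q_{n,t}(x)$ and its price by $\hat P_t(x)$.

In the upper-level game $\Gamma$, firm $n$ chooses $x_n\ge0$ and receives

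$$
\pi_n(x):=\sum_{t=1}^T w_t\big(\hat P_t(x)-c_n\big)\hat q_{n,t}(x)-x_nS_n(x). \tag{2}
$$

The unit capacity cost $S_n$ is continuously differentiable, positive, and nondecreasing in every variable, and $x_nS_n(x)$ is convex in $x_n$. We use these properties only for $x\ge0$. There, the marginal capacity cost

$$
M_n(x):=S_n(x)+x_n\frac{\partial S_n}{\partial x_n}(x)
$$

is positive. A point $x\ge 0$ is a *Nash equilibrium* of $\Gamma$ if every $x_n$ maximizes $\pi_n(\cdot,x_{-n})$ on $[0,\infty)$, where $x_{-n}$ denotes the rivals' capacities. Only pure strategies are considered.

The following is Assumption 4.1 of [4].

**Assumption 2.1.** *We have $\hat P_t(x)>c_n$ for all $x\ge0$, all $t$, and all $n$.*

Some statements also require the monotonicity condition of [4] on $M=(M_1,\dots,M_N)$:

$$
\big(M(x)-M(y)\big)^\top(x-y)\ge0\qquad\text{for all }x,y\ge0. \tag{3}
$$

The idea of the proof is to attach to each firm a single number $s_n(x)$, the intercept at which it reaches its capacity. As long as no $s_n(x)$ crosses any $\theta_t$, all payoffs are given by fixed smooth formulas. Raising a capacity can only move thresholds up, and lowering it can only move them down. This tells us which formula applies on either side of a given point.

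## 3. Analysis of the Lower Level

For $x\ge0$, consider the strictly increasing function

$$
h_x(p):=p+\sum_{m=1}^N\min\{bx_m,\ p-c_m\},\qquad p\in\mathbb R.
$$

The *threshold* of firm $n$ is

$$
s_n(x):=h_x(c_n+bx_n)=c_n+bx_n+\sum_{m=1}^N\min\{bx_m,\ bx_n+c_n-c_m\}. \tag{4}
$$

The last expression shows that $s_n$ is continuous and nondecreasing in every capacity.

**Lemma 3.1.** *Every game $G_t(x)$ has a unique equilibrium. Under Assumption 2.1, it satisfies*

$$
b\hat q_{n,t}(x)=\min\{bx_n,\ \hat P_t(x)-c_n\},\qquad h_x\big(\hat P_t(x)\big)=\theta_t, \tag{5}
$$

$$
\operatorname{sign}\big(\hat P_t(x)-c_n-bx_n\big)=\operatorname{sign}\big(\theta_t-s_n(x)\big). \tag{6}
$$

*Proof.* Put $p=\theta_t-b\sum_m q_m$. The objective in (1) is concave in $q_n$ with derivative $p-c_n-bq_n$. Hence $q$ is an equilibrium if and only if $bq_n=\min\{bx_n,(p-c_n)^+\}$ for all $n$, where $a^+:=\max\{a,0\}$. Equilibria thus correspond to the solutions of

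$$
p+\sum_{m=1}^N\min\{bx_m,(p-c_m)^+\}=\theta_t. \tag{7}
$$

The left-hand side is an increasing bijection of $\mathbb R$, so there is exactly one solution. Under Assumption 2.1 we may drop the positive parts, which gives (5). Applying the strictly increasing function $h_x$ to $\hat P_t(x)$ and to $c_n+bx_n$ gives (6). $\square$

We call a vector in $\{1,\dots,T+1\}^N$ a *pattern*. With $\theta_0:=-\infty$ and $\theta_{T+1}:=+\infty$, each $x\ge0$ determines two patterns $\tau=\tau(x)$ and $\sigma=\sigma(x)$ by

$$
\theta_{\tau_m-1}<s_m(x)\le\theta_{\tau_m}\qquad\text{for all }m, \tag{8}
$$

$$
\theta_{\sigma_m-1}\le s_m(x)<\theta_{\sigma_m}\qquad\text{for all }m. \tag{9}
$$

By Lemma 3.1, $\tau_m(x)$ is the first scenario in which firm $m$ produces at capacity, and it equals $T+1$ if there is none. The *cell* of a pattern $\rho$ is the closed set

$$
X^\rho:=\{x\ge0:\ \theta_{\rho_m-1}\le s_m(x)\le\theta_{\rho_m}\text{ for all }m\}.
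$$

Every $x\ge 0$ lies in both $X^{\tau(x)}$ and $X^{\sigma(x)}$.

We next write down the formulas that belong to a pattern $\rho$. For every $x\ge0$, let $p_t^\rho(x)$ be the solution $p$ of the linear equation

$$
p+\sum_{m:\,\rho_m\le t}bx_m+\sum_{m:\,\rho_m>t}(p-c_m)=\theta_t, \tag{10}
$$

and let $k_t^\rho:=1+|\{m:\rho_m>t\}|$ be the coefficient of $p$. Thus $p_t^\rho$ is affine, and its slope in $x_m$ is $-b/k_t^\rho$ if $\rho_m\le t$ and zero otherwise. Define

$$
\pi_n^\rho(x):=\sum_{t<\rho_n}\frac{w_t}{b}\big(p_t^\rho(x)-c_n\big)^2+\sum_{t\ge\rho_n}w_t\big(p_t^\rho(x)-c_n\big)x_n-x_nS_n(x),
$$

where $t$ always ranges within $\{1,\dots,T\}$. The first sum does not depend on $x_n$, so

$$
g_n^\rho(x):=\frac{\partial\pi_n^\rho}{\partial x_n}(x)=\sum_{t\ge\rho_n}w_t\Big(p_t^\rho(x)-c_n-\frac{bx_n}{k_t^\rho}\Big)-M_n(x). \tag{11}
$$

As a function of $x_n$, the second sum in $\pi_n^\rho$ is zero or a strictly concave quadratic. By the assumptions on $S_n$, the function $\pi_n^\rho$ is therefore concave in $x_n$ and tends to $-\infty$ as $x_n\to\infty$.

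**Lemma 3.2.** *Let Assumption 2.1 hold, let $x\ge0$, and let $n$ be a firm.*

(a) *On each cell $X^\rho$, we have $\hat P_t=p_t^\rho$ for all $t$ and $\pi_n=\pi_n^\rho$.*

(b) *The right derivative of $\pi_n(\cdot,x_{-n})$ at $x_n$ is $g_n^{\sigma(x)}(x)$. If $x_n>0$, the left derivative is $g_n^{\tau(x)}(x)$.*

(c) *The sets $J_n^\rho:=\{\xi\ge0:\tau(\xi,x_{-n})=\rho\}$ are intervals that cover $[0,\infty)$, and at most $NT+1$ of them are nonempty. On the closure of $J_n^\rho$, we have $\pi_n(\cdot,x_{-n})=\pi_n^\rho(\cdot,x_{-n})$.*

*Proof.* (a) On $X^\rho$, (6) shows that $\min\{bx_m,\hat P_t-c_m\}$ equals $bx_m$ if $\rho_m\le t$ and equals $\hat P_t-c_m$ otherwise. By (5), $\hat P_t$ then solves (10), and (2) becomes $\pi_n^\rho$.

(b) The thresholds are continuous and nondecreasing. Hence (9) survives a small increase of $x_n$, and (8) survives a small decrease. Now apply (a).

(c) Each component of $\tau(\xi,x_{-n})$ is nondecreasing in $\xi$. So the level sets are intervals, and each of the $N$ components changes at most $T$ times. The last claim follows from (a), since cells are closed. $\square$

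## 4. Analysis of the Upper Level

For $x\ge0$, define

$$
Z(x):=\{n:x_n=0\},\qquad E(x):=\big\{n:s_n(x)\in\{\theta_1,\dots,\theta_T\}\big\}.
$$

Let $\delta(x)$ be the largest value of $\tau_n(x)$ with $n\in E(x)$, or $0$ if $E(x)$ is empty. We have $\sigma_n(x)=\tau_n(x)+1$ for $n\in E(x)$ and $\sigma_n(x)=\tau_n(x)$ otherwise. If $x_n=0$, then Assumption 2.1 and (6) give $s_n(x)<\theta_1$, so $\tau_n(x)=1$ and $n\notin E(x)$. By (6), the objects $\tau,Z,E,\delta$ agree with those of [4].

Call a triple $(\tau,Z,\delta)$ *admissible* if

$$
\tau\in\{1,\dots,T\}^N,\qquad Z\subseteq\{n:\tau_n=1\},\qquad\delta\in\{0,\tau_1,\dots,\tau_N\}.
$$

Its *stationarity system* is

$$
\begin{aligned}
x_n&=0 &&\text{for } n\in Z,\\
p^\tau_{\tau_n}(x)&=c_n+bx_n &&\text{for } n\in E:=\{m\notin Z:\tau_m\le\delta\},\\
g_n^\tau(x)&=0 &&\text{for } n\in F:=\{m\notin Z:\tau_m>\delta\}.
\end{aligned} \tag{12}
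$$

**Theorem 4.1.** *Let Assumption 2.1 hold and let $x$ be a Nash equilibrium of $\Gamma$. Write $\tau,\sigma,Z,\delta$ for their values at $x$. Then*

$$
g_n^\sigma(x)\le0\quad\text{for all }n,\qquad g_n^\tau(x)\ge0\quad\text{for all }n\notin Z. \tag{13}
$$

*Moreover, $(\tau,Z,\delta)$ is admissible, its set $E$ equals $E(x)$, and $x$ solves* (12).

*Proof.* Lemma 3.2(b) gives (13). A firm with $\tau_n=T+1$ would satisfy $n\notin Z$ and $g_n^\tau(x)=-M_n(x)<0$, contrary to (13). So the triple is admissible.

Let $n\notin Z\cup E(x)$. Then $\sigma_n=\tau_n$, and $p_t^\sigma(x)=p_t^\tau(x)$ by Lemma 3.2(a). Hence

$$
0\ \ge\ g_n^\sigma(x)-g_n^\tau(x)=bx_n\sum_{t\ge\tau_n}w_t\Big(\frac1{k_t^\tau}-\frac1{k_t^\sigma}\Big).
$$

The difference $k_t^\sigma-k_t^\tau$ counts the firms $m\in E(x)$ with $\tau_m=t$. So every summand is nonnegative, and therefore zero. This means that $\tau_n>\delta$ and, by (13), that $g_n^\tau(x)=g_n^\sigma(x)=0$.

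Since $E(x)\subseteq E$ by the definition of $\delta$, we obtain $E(x)=E$ and the third line of (12). For $n\in E$ we have $s_n(x)=\theta_{\tau_n}$, so the second line follows from (6) and Lemma 3.2(a). $\square$

**Theorem 4.2.** *Let Assumption 2.1 and condition* (3) *hold.*

(a) *For each admissible triple,* (12) *has at most one solution $x\ge0$.*

(b) *The game $\Gamma$ has at most $(N+1)(T+1)^N$ Nash equilibria.*

*Proof.* (a) Let $x\ge0$ be a solution and put $u_t:=p_t^\tau(x)$. Inserting the first two lines of (12) into (10) gives

$$
u_t+\sum_{m\notin Z}\big(u_{\min\{t,\tau_m\}}-c_m\big)=\theta_t,\qquad t=1,\dots,\delta. \tag{14}
$$

This system is triangular with positive diagonal. It determines $u_1,\dots,u_\delta$, and hence $x_n=(u_{\tau_n}-c_n)/b$ for $n\in E$. So if $y\ge0$ is another solution, then $d:=x-y$ vanishes outside $F$. By (11),

$$
\begin{aligned}
0&=\sum_{n=1}^N d_n\big(g_n^\tau(y)-g_n^\tau(x)\big)\\
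&=d^\top\big(M(x)-M(y)\big)+\sum_{t=1}^T\frac{bw_t}{k_t^\tau}\bigg[\Big(\sum_{n:\,\tau_n\le t}d_n\Big)^2+\sum_{n:\,\tau_n\le t}d_n^2\bigg].
\end{aligned}
$$

All terms are nonnegative, and the bracket for $t=T$ is at least $\|d\|^2$. Thus $d=0$.

(b) By (a) and Theorem 4.1, an equilibrium is determined by its triple. Each firm either lies in $Z$ or has one of $T$ values of $\tau_n$. After these choices, at most $N+1$ values remain for $\delta$. $\square$

## 5. The Algorithm and Proof of Correctness

We now state the algorithm of [4] in our notation. As in [4], equations are assumed to be solved exactly. Only nonnegative capacities are considered.

**Algorithm 1.** For each admissible triple $(\tau,Z,\delta)$, do the following.

1. *Stationarity.* Compute one solution $x\ge0$ of (12), and skip the triple if there is none. Discard $x$ unless $\tau(x)=\tau$ and $E(x)=E$.
2. *Local optimality.* Discard $x$ if $g_n^{\sigma(x)}(x)>0$ for some $n\in Z\cup E$, or if $g_n^\tau(x)<0$ for some $n\in E$.
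3. *Global optimality.* For each firm $n$ and each pattern $\rho$ with $J_n^\rho\ne\emptyset$, maximize the concave function $\pi_n^\rho(\cdot,x_{-n})$ over the closure of $J_n^\rho$. Discard $x$ if one of these maxima exceeds $\pi_n(x)$.

Return all points that pass the three steps for some triple.

The maxima in Step 3 exist because $\pi_n^\rho(\xi,x_{-n})$ is continuous in $\xi$ and tends to $-\infty$ as $\xi\to\infty$.

**Theorem 5.1** ([4, Theorem 5.1]). *Let Assumption 2.1 hold.*

(a) *Every point returned by Algorithm 1 is a Nash equilibrium of $\Gamma$.*

(b) *If* (3) *also holds, then every Nash equilibrium of $\Gamma$ is returned.*

*Proof.* By Lemma 3.2(c), the largest value found for firm $n$ in Step 3 is $\max_{\xi\ge0}\pi_n(\xi,x_{-n})$. So a point passes Step 3 if and only if it is a Nash equilibrium. This proves (a).

For (b), let $x$ be a Nash equilibrium. By Theorem 4.1, the triple $(\tau(x),Z(x),\delta(x))$ is admissible and $x$ solves its stationarity system. By Theorem 4.2(a), $x$ is the solution that Step 1 computes for this triple. It passes the tests of Steps 1 and 2 by Theorem 4.1, and it passes Step 3 as just shown. $\square$

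## 6. Numerical Example

We illustrate the thresholds on example (b) from [4, Section 5]. The data are $N=2$, $\theta=(10,12,15)$, $b=1$, $c=(4,5)$, $w=(1,1,1)$, and $S_n(x)=x_1+x_2+2.2$. Assumption 2.1 holds because the left-hand side of (7) is at most $6<\theta_1$ at $p=5$.

For $\tau=(1,1)$, $Z=\emptyset$, and $\delta=0$, the stationarity system reads

$$
8x_1+4x_2=22.8,\qquad 4x_1+8x_2=19.8.
$$

Its solution $x=(2.15,1.4)$ has thresholds $9.45$ and $9.95$, so it passes Steps 1 and 2. If firm 1 deviates to $\xi$, the thresholds become

$$
s_1=4+2\xi+\min\{1.4,\ \xi-1\},\qquad s_2=7.8+\min\{\xi,\ 2.4\}.
$$

Comparing them with $10$, $12$, and $15$ gives the nonempty intervals of Step 3:

| $\rho$ | $(1,1)$ | $(1,2)$ | $(2,2)$ | $(3,2)$ | $(4,2)$ |
|---|---|---|---|---|---|
| $J_1^\rho$ | $[0,2.2]$ | $(2.2,7/3]$ | $(7/3,3.3]$ | $(3.3,4.8]$ | $(4.8,\infty)$ |

Firm 1 has marginal profit $17.2-8\xi$ on the first interval and $16.1-7\xi$ on the second. Moving from $2.15$ to $2.3$ changes its profit by $-0.01+0.035>0$. Step 3 therefore discards $x$, in agreement with [4].

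## 7. Conclusion

Under Assumption 2.1, one explicit threshold per firm determines the scenarios in which its capacity binds. Continuity and monotonicity of these thresholds supply all the sensitivity information needed for Theorem 5.1.

They also shorten the global optimality test. The pseudocode in [4] runs through up to $(T+1)^N$ patterns per firm. By Lemma 3.2(c), at most $NT+1$ of them occur, and their intervals can be read off from (4) as in Section 6. The outer enumeration of triples remains exponential in $N$.

## Appendix A. Auxiliary Results for Section 5

Steps 1, 2, and 3 are implemented in [4] as Algorithms 2, 3, and 4. These routines recognize a pattern through the prices $p_t^\rho$ rather than through thresholds. The two tests are equivalent.

**Lemma A.1.** *Let Assumption 2.1 hold, let $x\ge0$, and let $\rho$ be a pattern. Let $O$ be any set of firms $m$ with $x_m=0$ and $\rho_m=1$. Then $\tau(x)=\rho$ if and only if, for all $m\notin O$ and all $t$,*

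$$
p_t^\rho(x)\ge c_m+bx_m\iff t\ge\rho_m. \tag{A.1}
$$

*Proof.* Necessity follows from Lemma 3.2(a), (6), and (8). Conversely, (A.1) and (10) show that $p_t^\rho(x)$ solves

$$
p+\sum_{m\notin O}\min\{bx_m,\ p-c_m\}=\theta_t.
$$

So does $\hat P_t(x)$, by (5) and Assumption 2.1. The left-hand side is strictly increasing, so the two prices coincide. Now (6) gives $\tau_m(x)=\rho_m$ for $m\notin O$. For $m\in O$, both numbers equal $1$. $\square$

*Step 1.* Algorithm 2 of [4] sets $x_Z=0$, solves (14) by forward substitution, and sets $x_n=(u_{\tau_n}-c_n)/b$ for $n\in E$. Then $u_t$ solves (10) for $t\le\delta$, so the second line of (12) holds. The routine solves the third line for $x_F$. Finally, it checks for $n\notin Z$ that $p_t^\tau(x)-c_n-bx_n$ is negative for $t<\tau_n$ and positive for $t\ge\tau_n$, apart from the zeros prescribed by (12). By Lemma A.1 with $O=Z$, Lemma 3.2(a), and (6), this is the test $\tau(x)=\tau$ and $E(x)=E$.

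*Step 2.* In the notation of [4], $k_t^\tau=|U_t|+1$ and $k_t^\sigma=|U_t\cup C_t^=|+1$. The expressions tested by Algorithm 3 of [4] are therefore $g_n^\sigma(x)$ and $-g_n^\tau(x)$.

*Step 3.* Algorithm 4 of [4] omits the patterns with $\rho_m\neq1$ for some $m\in Z\setminus\{n\}$. For these, $J_n^\rho$ is empty. For the others, apply Lemma A.1 at $(\xi,x_{-n})$ with $O=Z\setminus\{n\}$. The conditions (A.1) that do not involve $\xi$ are [4, (13)]. The remaining ones, solved for $\xi$, are the bounds $L<\xi\le U$ of [4, (15)]. Thus a nonempty $J_n^\rho$ has closure $[\max\{0,L\},U]$, the interval used by the routine. The routine projects the zero of $g_n^\rho(\cdot,x_{-n})$ onto this interval, which gives the maximizer by concavity.

The printed pseudocode leaves three points implicit, and we read them as the accompanying text and proofs in [4] do. First, $x_F$ is sought among nonnegative vectors. Second, a pattern is skipped if the interval $[\max\{0,L\},U]$ is empty. Third, if $g_n^\rho(\cdot,x_{-n})$ has no zero in $[0,\infty)$, as happens for $\rho_n=T+1$, then $\pi_n^\rho(\cdot,x_{-n})$ is decreasing and the maximizer is the left endpoint.

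## References

[1] R. Cornes and R. Hartley. *The Geometry of Aggregative Games.* Economics Discussion Paper EDP-0514, University of Manchester, 2005.

[2] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems, Volume I.* Springer, 2003.

[3] J. J. Gabszewicz and S. Poddar. "Demand fluctuations and capacity utilization under duopoly." In: *Economic Theory* 10.1 (1997), pp. 131–146.

[4] V. Grimm, D. Nowak, L. Schewe, M. Schmidt, A. Schwartz, and G. Zöttl. "A tractable multi-leader multi-follower peak-load-pricing model with strategic interaction." In: *Mathematical Programming* 195 (2022), pp. 605–647. DOI: 10.1007/s10107-021-01708-0. Statements and equations are cited by their numbers in the preprint version.

[5] V. Grimm and G. Zöttl. "Investment Incentives and Electricity Spot Market Competition." In: *Journal of Economics and Management Strategy* 22.4 (2013), pp. 832–851.

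[6] J. Laye and M. Laye. "Uniqueness and characterization of capacity constrained Cournot-Nash equilibrium." In: *Operations Research Letters* 36.2 (2008), pp. 168–172.

[7] F. H. Murphy and Y. Smeers. "Generation capacity expansion in imperfectly competitive restructured electricity markets." In: *Operations Research* 53.4 (2005), pp. 646–661.

[8] J. B. Rosen. "Existence and uniqueness of equilibrium points for concave N-person games." In: *Econometrica* 33.3 (1965), pp. 520–534.

[9] R. Selten. *Preispolitik der Mehrproduktenunternehmung in der statischen Theorie.* Springer, 1970.

[10] F. Szidarovszky and S. Yakowitz. "A new proof of the existence and uniqueness of the Cournot equilibrium." In: *International Economic Review* 18.3 (1977), pp. 787–789.

[11] S. Wogrin, B. F. Hobbs, D. Ralph, E. Centeno, and J. Barquín. "Open versus closed loop capacity equilibria in electricity markets under perfect and oligopolistic competition." In: *Mathematical Programming* 140.2 (2013), pp. 295–322.

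[12] G. Zöttl. "A Framework of Peak Load Pricing with Strategic Firms." In: *Operations Research* 58.6 (2010), pp. 1637–1649.
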